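# Exact Conditions for Monotone Optimal Control of Random Walks and Birth and Death Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A walk on the nonnegative integers steps up or down with probabilities $(p_a,q_a)$, chosen at each step from a finite list that does not depend on the location. Serfozo proved that if $p_a$ decreases and $q_a$ increases in $a$, and $p_1+q_m\le1$, then every reward in a certain class has an increasing discounted optimal policy. The class contains all convex increasing holding costs combined with arbitrary action costs. For each discount factor we determine exactly which lists have this property: $q_a/(\kappa+p_a)$ must increase and $p_a/(\nu+q_a)$ must decrease, where $\kappa$ and $\nu$ are explicit constants. We find a different exact condition for his companion theorem on decreasing policies. We find a third for average rewards, assuming positive probabilities, a stabilizing action and subexponential rewards. In particular, as Serfozo conjectured, monotonicity of $p_a/q_a$ suffices for neither discounted theorem. The results carry over to birth and death processes.

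**Key words:** Controlled random walk, monotone policy, necessary and sufficient condition, birth and death process, M|M|1 queue.

## 1. Introduction

Suppose that a server can work at several speeds, and that fast service attracts customers: service rate $\mu$ brings arrival rate $\lambda_0+\sigma\mu$. Each speed has a cost, and there is a convex increasing holding cost. Should the server speed up as the queue grows? The classical theory does not apply, because it requires higher actions to have faster service and no more arrivals. We shall see that, at discount rate $\beta$, the answer is yes for all such costs if and only if $\sigma\le\lambda_0/(\lambda_0+\beta)$. This is an instance of a general question: which lists of transition laws guarantee a monotone optimal policy?

The closest earlier work is Serfozo [10], whose theorem numbers we quote from the 1978 report. Extending queueing results of Crabill [2] and Lippman [6], he studied a walk with up and down probabilities $(p_a,q_a)$. His Theorems 3.1 and 3.2 give increasing and decreasing optimal policies, respectively, when $p_a$ decreases and $q_a$ increases in $a$. He conjectured that this ordering cannot be weakened to monotonicity of $p_a/q_a$, but had no counterexample.

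The later results known to us are also sufficient conditions. Stidham and Weber [12] dispense with convexity of the holding cost in undiscounted queueing problems, a direction we do not pursue. Koole [3] systematizes the propagation of convexity through value iteration, and Kumar, Lewis and Topaloglu [5] use this method for modulated arrivals. Krishnamurthy [4] relaxes supermodularity to interval dominance in finite models, but his result for tridiagonal matrices still orders the two probabilities separately. For a reflected diffusion with two drift–variance modes, an optimal control with a single switching point appears in Atar, Castiel and Reiman [1].

In Section 3 we keep Serfozo's two reward classes and replace his assumptions on the probabilities by necessary and sufficient conditions, for each fixed discount factor. The conditions allow $p_a$ and $q_a$ to rise together or fall together. With three or more actions, the conditions for the two theorems differ. The main tool is a two-sided estimate of the second differences of the value function (Proposition 3.4), which holds for every list of actions. Section 4 treats average rewards, and Section 5 treats birth and death processes and the queue above.

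Throughout, the horizon is infinite. Necessity always refers to a whole class of rewards: one particular reward may have a monotone optimal policy when our conditions fail.

## 2. Preliminaries

The states are $0,1,\dots$ and the actions are $1,\dots,m$. Action $a$ in state $i$ earns $r(i,a)$. The walk then moves up with probability $p_a$, moves down with probability $q_a$, and otherwise stays. A downward move from $0$ is replaced by a stay. We assume only that $p_a,q_a\ge0$ and $p_a+q_a\le1$.

"Increasing" and "decreasing" are meant weakly. A prime denotes a difference in the state, as in $r'(i,a)=r(i+1,a)-r(i,a)$. For value functions we set $V'(-1)=0$.

Fix a discount factor $0<\alpha<1$ and put $\beta=(1-\alpha)/\alpha$. Let $V(i)$ be the supremum of the expected discounted reward from $i$ over all policies. A stationary policy $f$ is *optimal* if its value $V_f$ equals $V$.

We use the following standard facts (see [7], [8]). Suppose that $\sum_i\alpha^i|r(i,a)|<\infty$ for each $a$. Since the walk moves at most one unit per step,
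$$|V(i)|\le\sum_{n\ge0}\alpha^n\max_{j\le i+n,\;a}|r(j,a)|=o(\alpha^{-i}).$$
Value iteration from $0$ converges to $V$, and $V$ is the only solution of order $o(\alpha^{-i})$ of the optimality equation $\min_a s(i,a)=0$, where
$$s(i,a)=(1-\alpha)V(i)-r(i,a)-\alpha[p_aV'(i)-q_aV'(i-1)].\tag{2.1}$$
Call $a$ *optimal at $i$* if $s(i,a)=0$. A stationary policy is optimal if and only if it uses an optimal action at every state.

We call $r$ *subexponential* if $\sum_i t^i|r(i,a)|<\infty$ for all $0<t<1$ and all $a$. The bound above shows that $V$ is then subexponential too.

Let $\kappa_a$ and $\nu_a$ be the unique positive solutions of
$$\frac{\beta}{\kappa_a}+\frac{q_a}{\kappa_a+p_a}=1,\qquad \frac{\beta}{\nu_a}+\frac{p_a}{\nu_a+q_a}=1.\tag{2.2}$$
Both are at least $\beta$ and increase with $\beta$. Explicitly,
$$\kappa_a=\tfrac12\Big[\beta+q_a-p_a+\sqrt{(\beta+p_a+q_a)^2-4p_aq_a}\Big],\qquad \nu_a=\kappa_a-(q_a-p_a).\tag{2.3}$$
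The left sides of (2.2) are strictly decreasing in the unknowns. Hence, for $t>0$,
$$t\ge\kappa_a\iff \frac{q_a}{t+p_a}\le1-\frac\beta t,\qquad t\ge\nu_a\iff\frac{p_a}{t+q_a}\le1-\frac\beta t,\tag{2.4}$$
and likewise with strict inequalities. We write
$$\kappa=\max_a\kappa_a,\quad \nu=\max_a\nu_a,\quad \theta_a=1-\frac\beta{\kappa_a}=\frac{q_a}{\kappa_a+p_a},\quad \eta_a=1-\frac\beta{\nu_a}=\frac{p_a}{\nu_a+q_a}.$$

With any sequence $x_0,x_1,\dots$ we associate
$$d_{-1}=0,\qquad d_i=x_0+\dots+x_i,\qquad L(i,a)=q_ax_i-p_ax_{i+1}.$$
Thus $L(i,a)$ is the difference in $i$ of $q_ad_{i-1}-p_ad_i$.

The next two propositions are used for both increasing and decreasing policies.

**Proposition 2.1.** *Let $a,b$ be actions, and let $A>0$ and $B\ge0$ satisfy*
$$\frac{q_a}{A+p_a}\le\frac{q_b}{A+p_b},\qquad\frac{p_a}{B+q_a}\ge\frac{p_b}{B+q_b},$$
*with positive denominators. If $x_i,x_{i+1}\ge0$, $L(i,b)\le Ax_{i+1}$ and $L(i,a)\ge-Bx_i$, then $L(i,b)\ge L(i,a)$.*

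*Proof.* Let $Z=L(i,b)-L(i,a)=(q_b-q_a)x_i+(p_a-p_b)x_{i+1}$. If $q_b\ge q_a$ and $p_a\ge p_b$, then $Z\ge0$.

If $q_b<q_a$, the first ordering forces $p_a>p_b$. Since $x_{i+1}\ge q_bx_i/(A+p_b)$,
$$Z\ge x_i\,\frac{q_b(A+p_a)-q_a(A+p_b)}{A+p_b}\ge0.$$
If $p_b>p_a$, the second ordering forces $q_b>q_a$. Since $x_i\ge p_ax_{i+1}/(B+q_a)$,
$$Z\ge x_{i+1}\,\frac{p_a(B+q_b)-p_b(B+q_a)}{B+q_a}\ge0.\qquad∎$$

**Proposition 2.2.** *Let $A\ge\beta$, and let $x_i\ge0$ and $k_i$ be sequences of order $o(\alpha^{-i})$. Suppose that for each $i\ge n$ there are $P_i\in[0,1]$ and $Q_i\le(1-\beta/A)(A+P_i)$ such that*
$$k_i\le Q_ix_i-P_ix_{i+1},\qquad k_i\le k_{i+1}+\beta x_{i+1}.$$
*Then $k_i+\beta x_i\le Ax_i$ for all $i\ge n$.*

*Proof.* Put $y_i=k_i-(A-\beta)x_i$. The second inequality reads $k_i\le Ax_{i+1}+y_{i+1}$. Adding $P_i$ times this to $A$ times the first inequality gives
$$(A+P_i)k_i\le AQ_ix_i+P_iy_{i+1}\le(A-\beta)(A+P_i)x_i+P_iy_{i+1}.$$
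Since $P_i/(A+P_i)\le1/(1+\beta)=\alpha$, the positive parts satisfy $y_i^+\le\alpha y_{i+1}^+$. Iterating, $y_i^+\le\alpha^jy_{i+j}^+\to0$. ∎

## 3. Exact Conditions for Monotone Discounted Optimal Policies

We consider the reward classes of Theorems 3.1 and 3.2 in [10].

- The class $\mathcal R_-$ consists of the $r$ for which $r'(i,a)$ is nonpositive and increasing in $a$, and $r'(i,1)\ge r'(i+1,m)$ for all $i$.
- The class $\mathcal R_+$ consists of the $r$ for which $r(i,a)$ is convex and increasing in $i$, $r'(i,a)$ is decreasing in $a$, and $\sum_i\alpha^i\max_ar(i,a)<\infty$.

Our main result is the following.

**Theorem 3.1.** *For a fixed $\alpha\in(0,1)$, the following are equivalent.*

*(a) The probabilities satisfy*
$$\frac{q_a}{\kappa+p_a}\text{ is increasing in }a\quad\text{and}\quad\frac{p_a}{\nu+q_a}\text{ is decreasing in }a.\tag{I}$$

*(b) Every $r\in\mathcal R_-$ has an increasing optimal policy.*

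*(c) Every reward $r(i,a)=g(a)-h(i)$, with $h$ convex and increasing, has an increasing optimal policy.*

**Theorem 3.2.** *For a fixed $\alpha\in(0,1)$, the following are equivalent.*

*(a) The probabilities satisfy*
$$\kappa_a\text{ is increasing in }a\quad\text{and}\quad\nu_a\text{ is decreasing in }a.\tag{D}$$

*(b) Every $r\in\mathcal R_+$ has a decreasing optimal policy.*

*(c) Every reward $r(i,a)=g(a)+h(i)$, with $h$ convex and increasing and $h'$ bounded, has a decreasing optimal policy.*

Condition (I) says that the points $(p_a,q_a)$ are ordered by angle when viewed from $(-\kappa,0)$, and also when viewed from $(0,-\nu)$. Serfozo's ordering corresponds to $\kappa=\nu=\infty$, and monotonicity of $p_a/q_a$ corresponds to $\kappa=\nu=0$. Corollary 3.6 makes the comparison precise.

**Example 3.3.** Let $\alpha=1/2$.

(a) Take the actions $(0.3,0.6)$ and $(0.1,0.3)$, so that $p_a/q_a$ decreases and $p_1+q_2\le1$. Let $r(i,1)=-13i$ and $r(i,2)=0.4-13i$. Substituting $V(i)=7.8-26i-9\cdot3^{-i}$ in (2.1) gives
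$$s(0,1)=2.4,\quad s(0,2)=0,\qquad s(i,1)=0,\quad s(i,2)=0.9-2.1\cdot3^{-i}>0\quad(i\ge1).$$
So the only optimal policy is $(2,1,1,\dots)$, which is not increasing.

(b) Take the actions $(0.3,0.6)$, $(0,0.5)$, $(0,1)$. Then $(\kappa_a)=(1.5,1.5,2)$ and $(\nu_a)=(1.2,1,1)$, so (D) holds. Each of the three two-action walks satisfies (I). The full walk does not, because $0.6/2.3>0.5/2$. Thus the availability of a third action can reverse the order in which two others are used.

The sufficiency part of Theorem 3.1 rests on the next estimate, which needs no ordering of the probabilities.

**Proposition 3.4.** *Let $r\in\mathcal R_-$ be subexponential. Put*
$$d_i=-\alpha V'(i),\qquad x_i=d_i-d_{i-1},\qquad K(i,a)=-r'(i,a)-\beta d_i.$$
*Then $x_i\ge0$ for all $i$, so that $V$ is concave and decreasing. Moreover,*
$$-\nu x_i\le K(i,a)\le\kappa x_{i+1}\quad\text{for all }i\text{ and }a.\tag{3.1}$$

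*Proof.* Differencing (2.1) gives $s'(i,a)=K(i,a)-L(i,a)$. Since $s\ge0$,
$$L(i,a)\le K(i,a)\ \text{ if $a$ is optimal at }i,\qquad L(i,a)\ge K(i,a)\ \text{ if $a$ is optimal at }i+1.\tag{3.2}$$
Hence some convex combination $(P_i,Q_i,k_i)$ of the vectors $(p_a,q_a,K(i,a))$ satisfies
$$k_i=Q_ix_i-P_ix_{i+1}.\tag{3.3}$$
Set all quantities with index $-1$ equal to zero. The definition of $\mathcal R_-$ gives
$$K(i-1,a)\le K(i,b)+\beta x_i\quad\text{for all }i\ge0\text{ and all }a,b.\tag{3.4}$$
By averaging, either $K$ in (3.4) may be replaced by the corresponding $k$.

*Nonnegativity.* By (3.3) and (3.4),
$$(\beta+Q_i+P_{i-1})x_i\ge P_ix_{i+1}+Q_{i-1}x_{i-1}.$$
The negative parts $y_i=\max(-x_i,0)$ therefore satisfy the reverse inequality. Multiply it by $t^i$, where $\alpha<t<1$, and sum over $i$. The sums converge because $V$ is subexponential, and we obtain
$$\sum_{i\ge0}t^iy_i\big[\beta+(1-t)Q_i-(t^{-1}-1)P_{i-1}\big]\le0.$$
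Every bracket is positive, since $t^{-1}-1<\beta$. Hence $x_i\ge0$ for all $i$.

*Upper bound.* By (2.4) and averaging, $Q_i\le(1-\beta/\kappa)(\kappa+P_i)$. Proposition 2.2 with $A=\kappa$, together with (3.4), gives
$$K(i,a)\le k_{i+1}+\beta x_{i+1}\le\kappa x_{i+1}.$$

*Lower bound.* We show by induction that $k_{i-1}\ge-(\nu-\beta)x_i$. This holds for $i=0$. If it holds for $i$, then (3.4) gives the required bound $K(i,a)\ge-\nu x_i$ for all $a$, and so $k_i\ge-\nu x_i$. Add $Q_i$ times the last inequality to $\nu$ times (3.3), and use (2.4):
$$(\nu+Q_i)k_i\ge-\nu P_ix_{i+1}\ge-(\nu-\beta)(\nu+Q_i)x_{i+1}.$$
This completes the induction. ∎

For necessity we use the familiar device of choosing the value function first and deriving the reward from it. In this construction and in Proposition 3.5 we also allow $\alpha=1$, $\beta=0$, for use in Section 4.

Given a bounded sequence $x\ge0$ and numbers $g(a)$, define
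$$G(i,a)=g(a)+q_ad_{i-1}-p_ad_i,\qquad H(i)=\max_aG(i,a),\qquad h(i)=H(i)+\beta\sum_{j<i}d_j.$$
Then $G'=L$, and choosing $g$ amounts to prescribing $G(n,\cdot)$ at any one state $n$.

With $r(i,a)=g(a)-h(i)$ and $V(i)=-\alpha^{-1}\sum_{j<i}d_j$, formula (2.1) gives $s(i,a)=H(i)-G(i,a)$. These functions grow polynomially. So for $\alpha<1$ this $V$ is the value function, and the optimal actions at $i$ are the maximizers of $G(i,\cdot)$.

Put $k_i=H'(i)$ for $i\ge0$, and $k_{-1}=0$. Since $h'(i)=k_i+\beta d_i$, the function $h$ is convex and increasing if and only if
$$k_{i-1}\le k_i+\beta x_i\quad\text{for all }i\ge0.\tag{3.5}$$

**Proposition 3.5.** *Let $A>\beta\ge0$ and $\theta=1-\beta/A$. Suppose that $q_e\le\theta(A+p_e)$ for every action $e$, with equality for $e=c$. Let $a\ne b$ and $z>0$, put $\ell_e=q_e-p_ez$, and suppose that*
$$-\beta\le\ell_b<Az,\qquad \ell_b<\ell_e\quad\text{for }e\in\{a,c\}\setminus\{b\}.$$
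*Then $x$ and $g$ can be chosen so that (3.5) holds, $b$ is the only maximizer at $0$, and $a$ is the only maximizer at $1$. In addition, $h'$ is eventually a positive constant, and one action $e$ with $q_e=\theta(A+p_e)$ is a maximizer at every $i\ge2$.*

*Proof.* If $q_a=\theta(A+p_a)$, replace $c$ by $a$; the hypotheses remain true. Take $x_0=1$ and $x_i=z\theta^{i-1}$ for $i\ge1$. Prescribe
$$G(1,a)=0,\qquad G(1,e)=-\varepsilon\ \text{ for }e\in\{b,c\}\setminus\{a\},\qquad G(1,e)=-M\ \text{ otherwise},$$
with $\varepsilon>0$ small and $M$ large. Then $a$ is the only maximizer at $1$. Since $G(0,e)=G(1,e)-\ell_e$, the only maximizer at $0$ is $b$.

For $i\ge1$ we have $L(i,e)=(q_e-p_e\theta)x_i\le Ax_{i+1}$. Equality holds for $e=c$, and the inequality is strict for $e=a$ if $a\ne c$. So $c$ is a maximizer at all $i\ge2$, and
$$k_0=\ell_b+\varepsilon,\qquad Ax_2-\varepsilon\le k_1\le Ax_2,\qquad k_i=Ax_{i+1}\quad(i\ge2).$$
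Note that $Ax_{i+1}+\beta x_i=Ax_i$ for $i\ge1$. Hence (3.5) holds for $i\ge2$, with equality for $i\ge3$. It holds for $i=0$ because $\ell_b\ge-\beta$, and for $i=1$ once $\ell_b+2\varepsilon\le Az$. Finally, $h'(i)=h'(2)\ge k_2>0$ for $i\ge2$. ∎

**Proof of Theorem 3.1.** *(a) implies (b).* First let $r$ be subexponential. As in [10] and [13], let $f(i)$ be the largest optimal action at $i$. Suppose that $b=f(i)>a=f(i+1)$. By (3.1) and (3.2),
$$L(i,b)\le\kappa x_{i+1},\qquad L(i,a)\ge-\nu x_i.$$
Proposition 2.1 gives $L(i,b)\ge L(i,a)$. Also $K(i,b)\le K(i,a)$. Hence
$$s(i+1,b)=s'(i,b)\le s'(i,a)=-s(i,a)\le0.$$
So $b$ is optimal at $i+1$, contrary to the choice of $a$. Thus $f$ is increasing.

For general $r\in\mathcal R_-$, subtract a constant so that $r\le0$. Let $r_N=r$ on the states $i\le N$, and let $r_N(i,a)=r(N,a)+(i-N)r'(N,m)$ for $i>N$. Then $r_N\in\mathcal R_-$ grows at most linearly, and $r\le r_N\le0$. Let $f_N$ be an increasing optimal policy for $r_N$, with value $V^N$. Along a subsequence, $f_N$ converges pointwise to an increasing policy $f$.

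Fix $i$ and $n$. For large $N$ in the subsequence, $(f_N,r_N)$ agrees with $(f,r)$ on $\{0,\dots,i+n\}$. Writing $X_k$ for the state at time $k$, we get
$$V(i)\le V^N(i)\le E_f\Big(\sum_{k=0}^n\alpha^kr(X_k,f(X_k))\,\Big|\,X_0=i\Big).$$
Letting $n\to\infty$ gives $V(i)\le V_f(i)$, so $f$ is optimal.

*(b) implies (c).* The rewards in (c) belong to $\mathcal R_-$.

*(c) implies (a).* Suppose that (I) fails. We construct a reward as in (c) for which every optimal policy has a strict descent.

*Case 1: $q_a/(\kappa+p_a)>q_b/(\kappa+p_b)$ for some $a<b$.* Choose $c$ with $\kappa_c=\kappa$. By (2.4),
$$1-\frac\beta\kappa=\frac{q_c}{\kappa+p_c}\ge\frac{q_a}{\kappa+p_a}>0.$$
For $z$ slightly larger than $q_b/(\kappa+p_b)$ we have $-\beta\le\ell_b<\kappa z<\min(\ell_a,\ell_c)$. Proposition 3.5 with $A=\kappa$ gives the required reward.

*Case 2: $p_a/(\nu+q_a)<p_b/(\nu+q_b)$ for some $a<b$.* Choose $c$ with $\nu_c=\nu$, taking $c=b$ if possible. Put $\eta=\eta_c$, and choose $y$ with
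$$\frac{p_a}{\nu+q_a}<y<\frac{p_b}{\nu+q_b}\le\eta<1.$$
Define $u_i=\eta^{-i}+(\nu\eta/\kappa_c)\theta_c^i$, with $0^0=1$, and write $L_u(i,e)=q_eu_i-p_eu_{i+1}$. Then $L_u(i,c)=-\nu\eta^{-i}+\nu\eta\theta_c^{i+1}$, and hence
$$L_u(0,c)+\beta u_0=0,\qquad L_u(i,c)+\beta u_i=L_u(i-1,c)\quad(i\ge1).\tag{3.6}$$
As $i\to\infty$,
$$\eta^i[L_u(i,e)-L_u(i,c)]\to\nu+q_e-p_e/\eta>0\quad\text{for }e\in\{a,b\}\setminus\{c\},$$
$$L_u(i-1,c)/u_i\to\beta-\nu<\beta+q_a-p_a/y.$$
We can therefore fix $n\ge2$ so large that
$$\sum_{i=j}^{n-1}[L_u(i,e)-L_u(i,c)]>0\quad\text{for }0\le j<n,\ e\in\{a,b\}\setminus\{c\},\tag{3.7}$$
$$L_u(n-1,c)<(\beta+q_a-p_a/y)u_n.\tag{3.8}$$

Take $x_i=u_i$ for $i\le n$, $x_{n+1}=u_n/y$, and $x_{i+1}=\alpha x_i$ for $i>n$. Prescribe
$$G(n,b)=0,\qquad G(n,e)=-\varepsilon\ \text{ for }e\in\{a,c\}\setminus\{b\},\qquad G(n,e)=-M\ \text{ otherwise}.$$
Since $x$ is summable, for large $M$ no action outside $\{a,b,c\}$ is ever a maximizer.

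Let $\varepsilon>0$ be small. By (3.7), $c$ is the maximizer at every state below $n$. At $n$ the only maximizer is $b$. The number $L(n,e)=(q_e-p_e/y)u_n$ exceeds $-\nu u_n$ for $e=a$ and is less than $-\nu u_n$ for $e=b,c$. So at $n+1$ the only maximizer is $a$.

It remains to check (3.5). We have
$$k_i=L(i,c)\ \ (0\le i<n-1),\qquad 0\le k_{n-1}-L(n-1,c)\le\varepsilon,\qquad k_n=L(n,a)-\varepsilon.$$
Thus (3.5) follows from (3.6) for $i<n$, and from (3.8) for $i=n$. For $i=n+1$, the inequalities $x_n\le x_{n+1}$ and $x_{n+2}\le x_{n+1}$ give
$$k_{n+1}\ge L(n+1,a)\ge L(n,a)\ge k_n.$$
For $i\ge n+2$, let $e$ be a maximizer at $i$. Then $k_i\ge L(i,e)=\alpha L(i-1,e)$ and $k_{i-1}\le L(i-1,e)\le x_{i-1}$. Therefore
$$k_i+\beta x_i-k_{i-1}\ge(1-\alpha)[x_{i-1}-L(i-1,e)]\ge0.\qquad∎$$

**Proof of Theorem 3.2.** *(a) implies (b).* Let $r\in\mathcal R_+$. As in [10], value iteration shows that $V$ is convex and increasing. Indeed, a convex increasing $v$ remains so when extended by $v(-1)=v(0)$, and both properties survive averaging of translates, addition of $r(\cdot,a)$, and maximization over $a$.

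In this proof we reverse the earlier signs and put
$$d_i=\alpha V'(i),\qquad x_i=d_i-d_{i-1}\ge0,\qquad K(i,a)=r'(i,a)-\beta d_i,\qquad K(-1,a)=0.$$
Now $s'=L-K$, so
$$K(i,a)\le L(i,a)\ \text{ if $a$ is optimal at }i,\qquad K(i,a)\ge L(i,a)\ \text{ if $a$ is optimal at }i+1.\tag{3.9}$$
The definition of $\mathcal R_+$ shows that $K(i,a)$ is decreasing in $a$ and that
$$K(i-1,a)\le K(i,a)+\beta x_i\quad(i\ge0).\tag{3.10}$$
Let $f(i)$ be the largest optimal action at $i$. We claim that, for all $i\ge0$,
$$K(i,f(i+1))\le\kappa_{f(i+1)}x_{i+1},\qquad K(i,f(i))\ge-\nu_{f(i)}x_i.\tag{3.11}$$

Suppose that the first inequality fails at $i$. Put $b=f(i+1)$ and $c=f(i+2)$. By (3.9) and (3.10),
$$\kappa_b\theta_bx_{i+1}<K(i+1,b)\le L(i+1,b)=\kappa_b\theta_bx_{i+1}+p_b(\theta_bx_{i+1}-x_{i+2}).$$
Hence $x_{i+2}<\theta_bx_{i+1}$. If $c\le b$, then $K(i+1,c)\ge K(i+1,b)>\kappa_bx_{i+2}\ge\kappa_cx_{i+2}$. If $c>b$, then $\theta_c\ge\theta_b$, and
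$$K(i+1,c)\ge L(i+1,c)=\kappa_cx_{i+2}+(\kappa_c+p_c)(\theta_cx_{i+1}-x_{i+2})>\kappa_cx_{i+2}.$$
So the inequality fails at $i+1$, and hence at every later index.

Choose $j\ge i$ such that $e=f(j+1)$ is the largest action used above state $i$. For $l\ge j+1$ we have $K(l,e)\le K(l,f(l))\le L(l,f(l))$ and $\kappa_{f(l)}\le\kappa_e$. Apply Proposition 2.2 with $A=\kappa_e$, $k_l=K(l,e)$ and $(P_l,Q_l)=(p_{f(l)},q_{f(l)})$. It gives
$$K(j,e)\le K(j+1,e)+\beta x_{j+1}\le\kappa_ex_{j+1},$$
which contradicts failure at $j$.

We prove the second inequality in (3.11) by induction. For $i=0$ it follows from (3.10). Assume it at $i$, and put $a=f(i)$ and $c=f(i+1)$. By (3.10), it suffices to show that $K(i,c)\ge-\nu_c\eta_cx_{i+1}$.

- If $c\le a$, then $K(i,c)\ge K(i,a)\ge-\nu_cx_i$. Adding $q_c$ times this to $\nu_c$ times $K(i,c)\ge L(i,c)$ gives $(\nu_c+q_c)K(i,c)\ge-\nu_cp_cx_{i+1}$, as required.
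- If $c>a$, then $L(i,a)\ge K(i,a)\ge-\nu_ax_i$ yields $x_i\ge\eta_ax_{i+1}\ge\eta_cx_{i+1}$. So $K(i,c)\ge L(i,c)\ge(q_c\eta_c-p_c)x_{i+1}=-\nu_c\eta_cx_{i+1}$.

This proves (3.11).

Now suppose that $a=f(i)<b=f(i+1)$. By (3.9) and (3.11), $L(i,b)\le\kappa_bx_{i+1}$ and $L(i,a)\ge-\nu_ax_i$. By (D) and (2.4), Proposition 2.1 applies with $A=\kappa_b$ and $B=\nu_a$, so $L(i,b)\ge L(i,a)$. Then $-s(i,b)=s'(i,b)\ge s'(i,a)\ge0$. Thus $b$ is optimal at $i$, a contradiction, and $f$ is decreasing.

*(b) implies (c).* The rewards in (c) belong to $\mathcal R_+$.

*(c) implies (a).* Let $a<b$ violate (D). We first find a summable sequence $x\ge0$ such that
$$(\beta+q_a)x_0\ge p_ax_1,\qquad(\beta+p_a+q_a)x_i\ge p_ax_{i+1}+q_ax_{i-1}\quad(i\ge1),\tag{3.12}$$
and such that $S_j=\sum_{i<j}[L(i,a)-L(i,b)]$ is positive for some $j$.

If $\kappa_a>\kappa_b$, take $x_i=\theta_a^i$. Then (3.12) holds, and (2.4) gives $S_1=\theta_a(\kappa_a+p_b)-q_b>0$.

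If $\nu_a<\nu_b$, choose $w\in(\nu_a,\nu_b)$ and put $\zeta=1-\beta/w\in(0,1)$. By (2.4),
$$q_a-p_a/\zeta>-w>q_b-p_b/\zeta.\tag{3.13}$$
The left inequality shows that $\zeta^{-i}$ satisfies (3.12) for $i\ge1$. Next put $t=1-\beta/\tilde w\in(0,1)$, with $\tilde w$ slightly larger than $\kappa_a$. By (2.4), $q_a-p_at<\tilde wt$, so $t^i$ satisfies (3.12) for $i\ge1$. It satisfies the inequality at $0$ strictly, since $\beta+q_a-p_a\theta_a=\kappa_a>0$.

Hence $\zeta^{-i}+Ct^i$ satisfies all of (3.12) for large $C$. For this sequence $S_j\to\infty$, by (3.13). Since (3.12) is preserved under minima, $x_i=\min(\zeta^{-i}+Ct^i,\,Mt^i)$ has the required properties for large $M$.

Given such an $x$, put
$$v(i)=\alpha^{-1}\sum_{j<i}d_j,\qquad h(i)=(1-\alpha)v(i)+q_ad_{i-1}-p_ad_i.$$
Then $h'(i)=\beta d_i+L(i,a)$ is bounded, and by (3.12) it is nonnegative and increasing. Let $r(i,e)=g(e)+h(i)$ with $g(a)=0$, and compute (2.1) with $v$ in place of $V$. We obtain $s(j,a)=0$ and $s(j,b)=s(0,b)-S_j$.

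Choose $g(b)$ so that $s(0,b)=\sup_jS_j\in(0,\infty)$. Choose the remaining $g(e)$ so negative that $s(j,e)\ge1$ for all $j$. Then $v=V$ and $\inf_js(j,b)=0$.

Finally, raise $g(b)$ by $\varepsilon>0$. The value function changes by at most $\varepsilon/(1-\alpha)$, so $s$ changes by $O(\varepsilon)$ uniformly. For small $\varepsilon$, only $a$ is optimal at $0$, and only $a$ or $b$ can be optimal elsewhere. A decreasing optimal policy would therefore be the constant $a$, whose value is still $v$. But $v$ no longer satisfies the optimality equation, because the infimum of its $s(j,b)$ is now $-\varepsilon$. ∎

We close the section by describing how the conditions depend on $\alpha$.

**Corollary 3.6.**

*(a) Condition (I) implies (D), and the two coincide when $m=2$.*

*(b) If either condition holds at $\alpha$, it holds at every larger discount factor.*

*(c) Each condition holds for all $\alpha\in(0,1)$ if and only if $p_a$ is decreasing and $q_a$ is increasing.*

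*(d) Each condition implies that $q_a-p_a$ is increasing and that $p_aq_b\ge p_bq_a$ for $a<b$.*

*Proof.* For $a<b$, put $\Delta=p_aq_b-p_bq_a$. For this pair, (I) reads
$$\Delta\ge\kappa(q_a-q_b),\qquad\Delta\ge\nu(p_b-p_a).\tag{3.14}$$
If $\Delta<0$, these inequalities force $q_a<q_b$ and $p_b<p_a$, which gives $\Delta>0$. So $\Delta\ge0$, and (3.14) remains true when $\kappa$ and $\nu$ are replaced by smaller positive numbers.

Replace them by $\kappa_b$ and $\nu_a$. By (2.4), the resulting inequalities are equivalent to $\kappa_a\le\kappa_b$ and $\nu_b\le\nu_a$. This proves (a), and shows that (D) is the same as (I) for every two-action sublist. It therefore suffices to prove (b) and (c) for (I).

Part (b) follows because $\kappa$ and $\nu$ decrease with $\alpha$. Part (c) follows from (3.14), because $\kappa,\nu\to\infty$ as $\alpha\to0$. Part (d) follows from $\Delta\ge0$ and $q_a-p_a=\kappa_a-\nu_a$. ∎

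The actions in Example 3.3(a) have $p_1/q_1>p_2/q_2$ but $q_1-p_1>q_2-p_2$. By (d), they violate both (I) and (D) for every $\alpha$. This proves Serfozo's conjecture for both of his theorems and every discount factor.

## 4. An Exact Condition for Monotone Average Optimal Policies

The average reward of a policy $f$ is
$$\varphi_f(i)=\liminf_{n\to\infty}\frac1nE_f\Big(\sum_{k<n}r(X_k,f(X_k))\,\Big|\,X_0=i\Big).$$
A policy is *average optimal* if it maximizes this for every $i$. The next theorem contains Theorem 4.2 of [10].

**Theorem 4.1.** *Suppose that every $q_a$ is positive and that $\delta=\max_a(q_a-p_a)>0$. Consider the condition*
$$\frac{q_a}{\delta+p_a}\text{ is increasing in }a\quad\text{and}\quad\frac{p_a}{q_a}\text{ is decreasing in }a.\tag{A}$$

*(a) If (A) holds, every subexponential $r\in\mathcal R_-$ has an increasing average optimal policy.*

*(b) If (A) fails and every $p_a$ is positive, there is a reward $g(a)-h(i)$, with $h$ convex, increasing and eventually linear, that has no increasing average optimal policy.*

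Condition (A) holds, for example, whenever $q_a$ increases and $p_a/q_a$ decreases, even if $p_a$ increases.

*Proof.* (a) We use the vanishing discount method (cf. Sennott [9]). Condition (A) need not imply (I) at any $\alpha<1$, so we pass to the limit in the estimate (3.1), which does not require (I).

Normalize so that $r\le0$, and write $V_\alpha$ for the value function. Choose $c$ with $q_c-p_c=\delta$. Starting from $i$, use action $c$ until the walk reaches $0$. The expected number of visits to $j$ before that time is at most $1/\delta$ for $j\le i$, and at most $(p_c/q_c)^{j-i}/\delta$ for $j>i$. Since $r$ is subexponential, the expected undiscounted cost $B_i$ of this passage is finite. As $V_\alpha$ is nonpositive and decreasing,
$$-B_i\le V_\alpha(i)-V_\alpha(0)\le0.$$
The optimality equation at $0$ then shows that $(1-\alpha)V_\alpha(0)$ is bounded.

Along some sequence $\alpha\uparrow1$ we therefore have $V_\alpha(i)-V_\alpha(0)\to w(i)\le0$ and $(1-\alpha)V_\alpha(i)\to\gamma$ for all $i$. The limit of (2.1) is
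$$s(i,a)=\gamma-r(i,a)-p_aw'(i)+q_aw'(i-1),\qquad\min_as(i,a)=0.$$
Put $d_i=-w'(i)$, $x_i=d_i-d_{i-1}$ and $K=-r'$, so that $s'=K-L$. By (2.3), $\kappa\to\delta$. Proposition 3.4 and $r'\le0$ give
$$x_i\ge0,\qquad0\le K(i,a)\le\delta x_{i+1}.$$
These are the bounds (3.1) with $(\delta,0)$ in place of $(\kappa,\nu)$, and (A) is (I) with the same replacement. The first paragraph of the proof of Theorem 3.1 thus shows that $f(i)=\max\{a:s(i,a)=0\}$ is increasing.

Summing $s(X_k,f(X_k))=0$ along the walk started at $i$, we get
$$E_f\sum_{k<n}r(X_k,f(X_k))=n\gamma+w(i)-E_fw(X_n)\ge n\gamma+w(i).$$
So $\varphi_f\ge\gamma$. The lower limit of Cesàro means is at most that of Abel means. Hence the average reward of any policy is at most $\liminf_{\alpha\uparrow1}(1-\alpha)V_\alpha(i)\le\gamma$, and $f$ is average optimal.

(b) We apply Proposition 3.5 with $\beta=0$, $A=\delta$ and $\theta=1$. There are two cases.

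- Suppose that $q_a/(\delta+p_a)>q_b/(\delta+p_b)$ for some $a<b$. Take $c$ with $q_c-p_c=\delta$, and $z$ slightly larger than $q_b/(\delta+p_b)$. Then $0<\ell_b<\delta z<\min(\ell_a,\ell_c)$.
- Otherwise $q_a/(\delta+p_a)$ is increasing with maximum $1$, and we may take $c=m$. Since (A) fails, there is an $a$ such that some higher action has a strictly larger ratio $p/q$. Let $b$ be the largest maximizer of $p_e/q_e$ over $e>a$, and put $z=q_b/p_b$. Then $\ell_b=0<\ell_a$, and $\ell_m>0$ unless $b=m$.

In both cases we obtain a reward of the stated form with $r(i,e)\to-\infty$ as $i\to\infty$, and
$$s(i,e)=-r(i,e)-q_ed_{i-1}+p_ed_i\ge0.$$

Let $f$ be an eventually constant policy. If its final action has $p\ge q$, the walk is null recurrent or transient, and $\varphi_f=-\infty$. Otherwise the walk has a strictly positive stationary distribution $\pi$ with a geometric tail. The balance equations $\pi(i)p_{f(i)}=\pi(i+1)q_{f(i+1)}$ cancel the terms in $d$, and so
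$$\varphi_f=\sum_i\pi(i)r(i,f(i))=-\sum_i\pi(i)s(i,f(i)).$$

By Proposition 3.5, some policy $(b,a,e,e,\dots)$ with $q_e-p_e=\delta$ has $s=0$ throughout, and hence average reward $0$. An increasing policy is eventually constant and cannot have both $f(0)=b$ and $f(1)=a$. Its average reward is therefore negative. ∎

## 5. Birth and Death Processes and the Motivating Queue

Now let action $a$ select a birth rate $\lambda_a>0$ and a death rate $\mu_a>0$, with no deaths at $0$. Reward accrues at rate $g(a)-h(i)$, where $h$ is convex and increasing. An entrance fee can be included in $g$.

In this section $\beta>0$ is the continuous-time discount rate. Define $\kappa$, $\nu$ and $\delta$ as before, with $(\lambda_a,\mu_a)$ in place of $(p_a,q_a)$. The following theorem strengthens Theorem 6.2 of [10].

**Theorem 5.1.**

*(a) An increasing $\beta$-discounted optimal policy exists for every $g$ and $h$ if and only if $\mu_a/(\kappa+\lambda_a)$ is increasing and $\lambda_a/(\nu+\mu_a)$ is decreasing.*

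*(b) Suppose that $\delta>0$. An increasing average optimal policy exists for every $g$ and every subexponential $h$ if and only if $\mu_a/(\delta+\lambda_a)$ is increasing and $\lambda_a/\mu_a$ is decreasing.*

*Proof.* Let $\Lambda=\max_a(\lambda_a+\mu_a)$, and consider the walk with
$$p_a=\frac{\lambda_a}\Lambda,\qquad q_a=\frac{\mu_a}\Lambda,\qquad\alpha=\frac\Lambda{\Lambda+\beta},\qquad r(i,a)=\frac{g(a)-h(i)}{\Lambda+\beta}.$$
By uniformization (Lippman [6], Serfozo [11]), each stationary policy has the same discounted value in the two models, and its two average rewards differ by a fixed positive factor. Here $(1-\alpha)/\alpha=\beta/\Lambda$. Equations (2.2) are homogeneous, so the constants of the walk are $\kappa/\Lambda$, $\nu/\Lambda$ and $\delta/\Lambda$. The assertions now follow from Theorems 3.1 and 4.1. ∎

**Example 5.2.** Consider the M|M|1 queue of Section 1. Its service rates are $0<\mu_1<\dots<\mu_m$, with $m\ge2$, and its arrival rates are $\lambda_a=\lambda_0+\sigma\mu_a$, with $\lambda_0,\sigma>0$. Both rates strictly increase with $a$, so the theorems of [10] do not apply.

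The ratio $\mu_a/(\kappa+\lambda_a)$ is always increasing. The ratio $\lambda_a/(\nu+\mu_a)$ is decreasing exactly when $\nu\le\lambda_0/\sigma$. At $t=\lambda_0/\sigma$ we have $\lambda_a/(t+\mu_a)=\sigma$ for every $a$. So, by (2.4), $\nu\le t$ if and only if $\sigma\le1-\beta\sigma/\lambda_0$.

Hence an increasing discounted optimal policy exists for all action costs and all convex increasing holding costs if and only if
$$\sigma\le\frac{\lambda_0}{\lambda_0+\beta}.$$
This threshold does not depend on which service rates are available. For average rewards, both orderings in Theorem 5.1(b) hold automatically. An increasing average optimal policy therefore exists whenever $\mu_m>\lambda_m$ and the holding cost is also subexponential.
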